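# A Short Convergence Proof for Monotone B-Spline Metamodels

Claude

*Autonomous unpublished manuscript*

When the output of a computer model is known to increase with its inputs, a Gaussian process (GP) metamodel can be made monotone by projecting its sample paths onto a cone of splines. Tan (2017) justified this method for continuous GPs on the unit cube. He showed that, as the knots become dense, the weighted projection onto tensor product splines with increasing coefficients converges in mean square to the weighted projection onto all increasing functions. This article gives a short proof of that theorem in full. The proof traps a spline between an increasing function and a translate of that function. After integration, the resulting error bound cancels except on a thin boundary layer. No continuity property of monotone functions or of the projected paths is needed. For bounded weights and fixed degree, the same inequality and Fernique's theorem show that the mean squared error is $O(h)$, where $h$ is the mesh size. The exponent cannot be raised for the class of all continuous GPs.

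KEY WORDS: Computer experiments; Isotonic regression; Mean square convergence; Tensor product splines.

## 1. INTRODUCTION

Physical reasoning often determines the direction in which a simulated response moves when an input is changed. A plate, for instance, deflects further under a heavier load. Lin and Dunson (2014) incorporated such knowledge by projecting GP sample paths onto the cone $\mathcal M$ of increasing functions. Tan (2017) introduced weights based on the posterior variance and replaced $\mathcal M$ with a finite-dimensional cone $\mathcal R$ of splines. Kim and Mak (2026) review projection methods and their alternatives. The main theoretical result of Tan (2017), his Theorem 3, is that the projections of a continuous GP onto $\mathcal R$ and $\mathcal M$ approach each other in mean square as the knots become dense. This article gives a simpler proof of that result.

The difficulty is that the usual spline error estimates require continuity, whereas increasing functions can have jumps. There are three ways to obtain enough continuity. The first is that of Tan (2017). He used the boundedness of the projected path, together with the theorem that a multivariate monotone function is continuous almost everywhere (Lindner 2004). He then applied a spline approximation theorem for bounded, almost everywhere continuous functions, and compared the two projections through their composition. (This account follows his main text; I have not seen the supplement containing the remaining proofs.) The second is to invoke the later result of Schmid (2020) that the projection is continuous when the function and the weight are continuous. That result is itself substantial, and its proof uses grid approximations and averaging formulas. The third is the routine device of extending and smoothing an increasing function before approximating it by a spline. This requires two successive approximations and an iterated limit.

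This article uses order in place of continuity. Given an increasing function $g$, we take as spline coefficients the values of $g$ at the *upper corners* of the B-spline supports. The spline then lies between $g$ and a translate of $g$. Because its error has a known sign, the sample path can be dropped from the comparison of squared errors. What remains is the difference between a function and its translate, whose integral is bounded by a boundary term. This one calculation replaces Tan's approximation theorems, the theorem on discontinuities, and the composed projection. It also gives an explicit error bound.

Several ingredients are borrowed. Using function values as B-spline coefficients is Schoenberg's idea (see de Boor 2001), and Tan used the values at the support midpoints. Bracketing a monotone function and letting the differences telescope is the classical proof of its Riemann integrability. Related multivariate grid estimates appear in Papageorgiou (1993) for quadrature and in Wang and Ghosal (2022, Lemma A.2) for approximation by step functions. The standard projection inequality (2) below was also used by Tan. The contribution here is to apply a one-sided bracket directly to the least squares criterion, with arbitrary knots and degree.

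Section 2 recalls weighted projections of GPs. Section 3 presents the error bound and the convergence theorem. Section 4 gives an example on the rate, and Section 5 concludes. The two theorems are proved in Appendix A.

## 2. REVIEW OF WEIGHTED GAUSSIAN PROCESS PROJECTIONS

Let $I=[0,1]^d$, and order vectors coordinatewise. A function $g$ is *increasing* if $g(x)\le g(y)$ whenever $x\le y$. All functions on $I$ are taken to be Lebesgue measurable. A GP is *continuous* if its sample paths are almost surely continuous.

For a GP $Y$ on $I$ and a constant $B>0$, Tan (2017) used the weight

$$
w(x)=1/\max\{\operatorname{var}[Y(x)],B\}. \tag{1}
$$

We allow any fixed weight with $0<w\le W<\infty$, which includes (1) with $W=1/B$. Let $H$ be the Hilbert space with squared norm $\|F\|_w^2=\int_I F(x)^2w(x)\,dx$. The closed convex cone $\mathcal M$ of increasing functions is the closure in $H$ of the set of increasing functions $I\to\mathbb R$. Appendix B checks that it consists of the members of $H$ that are increasing outside a null set.

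For a nonempty closed convex set $\mathcal C\subset H$, write $P_{\mathcal C}F$ for the point of $\mathcal C$ nearest to $F$. We use two textbook facts: $P_{\mathcal C}$ is 1-Lipschitz, and $\langle F-P_{\mathcal C}F,\,f-P_{\mathcal C}F\rangle_w\le0$ for all $f\in\mathcal C$. Expanding $\|F-f\|_w^2$ and applying the second fact gives

$$
\|P_{\mathcal C}F-f\|_w^2\le\|F-f\|_w^2-\|F-P_{\mathcal C}F\|_w^2,\qquad f\in\mathcal C. \tag{2}
$$

## 3. CONVERGENCE OF MONOTONE B-SPLINE METAMODELS

### 3.1 The Spline Cone

Fix a degree $K\ge0$. For input $i$, let $u^i_0,\dots,u^i_{n_i}$ be the B-splines of degree $K$ with knots

$$
0=\xi^i_0=\dots=\xi^i_K<\xi^i_{K+1}<\dots<\xi^i_{n_i+1}=\dots=\xi^i_{n_i+K+1}=1 .
$$

Let $h_i$ be the largest gap between consecutive knots, and put $h=h_1+\dots+h_d$. The following properties are standard (de Boor 2001).

(a) The functions $u^i_l$ are nonnegative and sum to one on $[0,1]$.

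(b) The function $u^i_l$ vanishes outside $[\xi^i_l,\xi^i_{l+K+1}]$.

(c) If $c_0\le\dots\le c_{n_i}$, then $\sum_l c_lu^i_l$ is increasing.

For $j=(j_1,\dots,j_d)$ with $0\le j_i\le n_i$, put $u_j(x)=\prod_i u^i_{j_i}(x_i)$. The cone defined by the constraints (12) of Tan (2017) is

$$
\mathcal R=\Big\{\sum_j c_ju_j:\ c_j\le c_k\text{ whenever }j\le k\Big\}.
$$

It is a polyhedral cone in a finite-dimensional space, so it is closed and convex. Applying (a) and (c) to one input at a time shows that $\mathcal R\subset\mathcal M$. Both cones contain all constant functions.

### 3.2 Error Bound and Mean Square Convergence

Let $t_j=(\xi^1_{j_1+K+1},\dots,\xi^d_{j_d+K+1})$ be the upper corner of the support of $u_j$. The first theorem says that an increasing fit can be replaced by a member of $\mathcal R$ at a cost of order $h$.

**Theorem 1.** *Let $F,g:I\to[0,b]$, with $g$ increasing, and suppose that $0<w\le W$. Then $s=\sum_j g(t_j)u_j$ belongs to $\mathcal R$, and*

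$$
\|F-s\|_w^2\le\|F-g\|_w^2+Wb^2(K+1)h. \tag{3}
$$

We now pass to projections. Let $F$ be bounded, and put $b=\operatorname{osc}F=\sup F-\inf F$. Adding a constant to $F$ changes neither its distance from $\mathcal M$ nor its distance from $\mathcal R$. In comparing these distances, we may therefore assume that $0\le F\le b$. Clipping an increasing function to $[0,b]$ leaves it increasing and moves it no further from $F$. Hence the infimum of $\|F-g\|_w$ over the functions $g$ in Theorem 1 is $\|F-P_{\mathcal M}F\|_w$. Since $\|F-P_{\mathcal R}F\|_w\le\|F-s\|_w$, taking this infimum in (3) gives

$$
\|F-P_{\mathcal R}F\|_w^2-\|F-P_{\mathcal M}F\|_w^2\le W(K+1)h\,(\operatorname{osc}F)^2 .
$$

For any $F\in H$, the left side is also at most $\|F\|_w^2$, because $0\in\mathcal R$. Thus (2), with $\mathcal C=\mathcal M$ and $f=P_{\mathcal R}F$, shows that every bounded $F$ satisfies

$$
\|P_{\mathcal M}F-P_{\mathcal R}F\|_w^2\le\min\big\{W(K+1)h\,(\operatorname{osc}F)^2,\ \|F\|_w^2\big\}. \tag{4}
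$$

For a sample path, the first term in (4) gives convergence and the second gives domination. This yields Theorem 3 of Tan (2017).

**Theorem 2.** *Suppose that $Y$ is a GP on $[0,1]^d$ whose sample paths and covariance function are continuous. Let $w$ be the weight (1), or any other fixed weight with $0<w\le W$. For every fixed degree $K$,*

$$
\lim_{h\to0}E\big(\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2\big)=0 .
$$

*The knots need not be equally spaced or nested.*

The following two extensions are not needed for Theorem 2.

**Remark 1.** Taking expectations in (4) gives

$$
E\big(\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2\big)\le W(K+1)\,E\big[(\operatorname{osc}Y)^2\big]\,h. \tag{5}
$$

By Fernique's (1970) theorem, a centered continuous GP $X$ on $I$ satisfies $E\exp(\epsilon\sup_I X^2)<\infty$ for some $\epsilon>0$. The mean function of $Y$ is continuous (Appendix A.2), so this applies to $X=Y-EY$ and gives $E[(\operatorname{osc}Y)^2]<\infty$. The error in Theorem 2 is therefore $O(h)$.

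**Remark 2.** The conclusion of Theorem 2 holds for every random element $Y$ of $H$ with $E\|Y\|_w^2<\infty$. Indeed, for $F\in H$ and bounded $G$,

$$
\|P_{\mathcal M}F-P_{\mathcal R}F\|_w\le2\|F-G\|_w+\|P_{\mathcal M}G-P_{\mathcal R}G\|_w .
$$

Bounded functions are dense in $H$, so (4) shows that the left side tends to zero. Its square is still at most $\|F\|_w^2$, and dominated convergence applies.

## 4. EXAMPLE

This example shows that the exponent of $h$ in (5) cannot be raised. Let $Y(x)=Zx_1^\alpha$, where $0<\alpha<1$ and $Z$ is standard normal. This GP satisfies the assumptions of Theorem 2, and (1) with $B=1$ gives $w\equiv1$. Use equally spaced knots with spacing $h/d$ for every input.

When $Z>0$, the path is increasing, so $P_{\mathcal M}Y=Y$. On the slab $0<x_1<h/d$, every member of $\mathcal R$ is a polynomial of degree at most $K$ in $x_1$. Because $t^\alpha$ is not a polynomial,

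$$
\gamma=\min_{\deg p\le K}\int_0^1[t^\alpha-p(t)]^2\,dt>0 .
$$

Integrating over the slab and rescaling $x_1$ gives

$$
E\big(\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2\big)\ge E\big(Z^2\mathbf 1_{\{Z>0\}}\big)\,\gamma\,(h/d)^{1+2\alpha}=\frac{\gamma}{2}\,(h/d)^{1+2\alpha}.
$$

Since $\alpha$ can be arbitrarily small, no rate $O(h^{1+\epsilon})$ with $\epsilon>0$ holds for all continuous GPs.

## 5. CONCLUSIONS

Mean square convergence of the monotone B-spline metamodel follows from one pointwise inequality, the basic inequality for convex projections, and dominated convergence. Sampling at the upper corners of the supports removes the need to study the regularity of the monotone projection, and it gives the explicit bound (4). Like Tan's theorem, these results concern exact projections onto the full tensor product cone, with monotonicity in every input. They do not address the additional error caused by fitting on finitely many points or by omitting interaction terms.

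## APPENDIX A: PROOFS OF THE THEOREMS

### A.1 Proof of Theorem 1

If $j\le k$, then $t_j\le t_k$ and so $g(t_j)\le g(t_k)$. Thus $s\in\mathcal R$.

Set $g=b$ on $[0,\infty)^d\setminus I$, which keeps $g$ increasing, and put $\delta=(K+1)(h_1,\dots,h_d)$. By (b), $u_j(x)>0$ implies $x\le t_j\le x+\delta$. By (a), $s(x)$ is a weighted average of the corresponding values $g(t_j)$. Therefore

$$
0\le g(x)\le s(x)\le g(x+\delta),\qquad x\in I .
$$

Since $F\ge0$, it follows that

$$
\begin{aligned}
[F(x)-s(x)]^2-[F(x)-g(x)]^2
&=s(x)^2-g(x)^2-2F(x)[s(x)-g(x)]\\
&\le g(x+\delta)^2-g(x)^2 .
\end{aligned}
$$

The last expression is nonnegative. Multiplying by $w\le W$ and integrating over $I$ thus gives

$$
\|F-s\|_w^2-\|F-g\|_w^2\le W\Big(\int_{I+\delta}g^2-\int_I g^2\Big)\le Wb^2\operatorname{vol}\big[(I+\delta)\setminus I\big].
$$

Every point of $(I+\delta)\setminus I$ has some coordinate $x_i$ in $(1,1+\delta_i]$. The volume is therefore at most $\sum_i\delta_i=(K+1)h$. ∎

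### A.2 Proof of Theorem 2

Take any sequence of knot sets with $h\to0$. A continuous process is a random element of $H$ and projections are continuous, so the errors $\|P_{\mathcal M}Y-P_{\mathcal R}Y\|_w^2$ are random variables. Continuous paths on $I$ are bounded. By (4), the errors tend to zero almost surely and are at most $\|Y\|_w^2$.

It remains to check that this bound is integrable. If $x_k\to x$, then $Y(x_k)\to Y(x)$ almost surely, and for normal variables this forces the means and variances to converge. Hence $EY(x)$ and $E[Y(x)^2]$ are continuous on $I$, and

$$
E\|Y\|_w^2\le W\int_I E[Y(x)^2]\,dx<\infty .
$$

Dominated convergence completes the proof. ∎

## APPENDIX B: THE DEFINITION OF THE MONOTONE CONE

The cone $\mathcal M$ is sometimes defined as the set of $f\in H$ that are increasing outside a null set (Schmid 2020). The two definitions agree. A limit in $H$ of increasing functions is an almost everywhere limit of a subsequence, so it is increasing outside a null set. Conversely, suppose that $f\in H$ is increasing outside a null set $N$. Put $\bar f(x)=\sup\{f(y):y\in I\setminus N,\ y\le x\}$, with $\sup\emptyset=-\infty$. Then $\bar f$ is increasing on $I$ and equals $f$ outside $N$. Clipping $\bar f$ to $[-m,m]$ gives real-valued increasing functions that converge to $f$ in $H$ as $m\to\infty$.
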